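# IS ASKING CHEAPER THAN TRAINING? THE SAMPLE COMPLEXITY OF TESTING WHETHER LEAST SQUARES IS REGRET-OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Before training a cost model on its decisions, one would like to know whether there is any regret to save. A recent test compares least squares with a surrogate fit, but the two can differ when nothing can be saved and agree when something can. We ask how many observations it takes to test the regret itself: is the least-squares target the best linear predictor for decisions, or is another one better by $\rho$? We answer for every fixed polytope, $p$ standard Gaussian features and mild misspecification with $s$ bounded derivatives. The threshold is
$$n\,\rho^{1+1/(2s)}\approx\sqrt p\,(1+p/n)^{\rho^{-1/s}},$$
with upper and lower bounds that differ only by constant factors in front and in the exponent. For $s=1$ the sample complexity passes through three regimes as $\rho$ grows: $\sqrt p\,\rho^{-3/2}$, then $p/(\rho\log(1+p\rho))$, then $p^{1-\Theta(\rho)}$. Recovering a fixed share of the gap takes at least order $p\rho^{-3/2}$ observations. A fixed gap can thus be detected with polynomially fewer observations than features. The test needs only bounded noise variance, so skewness and heavy tails do not invalidate it. Without the mildness condition, even a binary decision requires $p/\rho^2$ observations up to logarithms.

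## 1 INTRODUCTION

Consider a trader who predicts tomorrow's electricity prices from many features and then chooses which slots to use. The price model is linear, fitted by least squares, and somewhat wrong. Other coefficients might predict worse and choose better. Finding them takes data, so the trader would first like to know whether they exist.

Anonymous (2027) turned this into a hypothesis test. Their null, *decision adequacy*, states that least squares and a smoothed SPO+ loss (Elmachtoub & Grigas, 2022) have the same population target. They note that this is a statement about targets: under skewed noise it can fail although least squares makes optimal decisions. The reverse also happens. The targets can agree although another linear predictor has smaller regret (Remark 1).

This leaves a question. *How much data does it take to test whether the least-squares target minimises the regret, and is that less than it takes to find a better predictor?*

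Two difficulties interact. The first-order effect of changing the predictor is carried by the contexts at which two decisions tie, and these form a set of probability zero. The location of that set is also unknown, because it depends on the least-squares target. Estimating the target blurs the set by about $\sqrt{p/n}$. We determine the price of removing this blur.

**Contributions.** (1) For every polytope, the regret that can be saved is equivalent to a squared gradient, with constants free of $p$ (Section 3.1). (2) A test estimates that gradient without fitting either model (Sections 3.2 and 3.3). (3) A matching lower bound holds for all tests and gives three regimes of sample complexity (Section 4.1). (4) Testing is cheaper than training, and the saving depends on the misspecification being mild (Sections 4.2 and 4.3).

## 2 SETTING

The data are $n$ independent copies of a context $z\in\mathbb R^p$ and a cost $c\in\mathbb R^d$. Decisions lie in a polytope $X\subset\mathbb R^d$, which we take to be full-dimensional by passing to its affine hull. The map $x^*(u)$ returns the vertex minimising $u^\top x$, with ties broken by a fixed order of the vertices. With $\phi=(1,z)$, the predictor $\Theta\phi$ has decision loss
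$$\mathcal L(\Theta)=\mathbb E[c^\top x^*(\Theta\phi)].$$
Let $\Theta_E=(a,A)$ be the population least-squares fit, with intercept $a$. Write $u=\Theta_E\phi$ for its prediction, $m=\mathbb E[c\mid z]$ for the true mean, and $g=m-u$ for the misspecification.

**Assumption A.** Fix an integer $s\ge1$ and $M\ge2$.

- (A1) $z\sim\mathcal N(0,I_p)$ and $\operatorname{Cov}(c\mid z)\preceq MI$.
- (A2) $|a|\le M$ and $M^{-1}I\preceq AA^\top\preceq MI$.
- (A3) $g$ is $C^s$, its derivatives of orders $2,\dots,s$ have operator norm at most $M$, and it is $L$-Lipschitz. Here $0<L\le L_0$, where $L_0=L_0(X,M)$ comes from Lemma 1.

We call the condition $L\le L_0$ *mildness*. The bound $L_0$ does not shrink with $n$ or $p$.

**Regret adequacy.** The *gap* is
$$G=\mathcal L(\Theta_E)-\inf_\Theta\mathcal L(\Theta).$$
We test $G=0$ against $G\ge\rho$. Fix $\alpha\in(0,1/3)$. The sample complexity $n^*(p,\rho)$ is the least $n$ at which some test has both error probabilities at most $\alpha$, uniformly under Assumption A.

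**Constants.** Throughout, $C$ and $\kappa$ denote large and small positive constants that depend only on $(X,s,M,L,\alpha)$. All results are for $p\ge p_0$ and $\rho\le\rho_0$, with $p_0,\rho_0$ constants of the same kind.

## 3 THE METHOD

### 3.1 THE GAP IS A SQUARED GRADIENT

The loss $\mathcal L$ is not convex, and it is unchanged by positive rescalings of the predictor. Its gradient at one point nevertheless determines the order of the global gap.

**Lemma 1** (proved in Appendix A.2). *There are $L_0,C_1>0$, depending only on $(X,M)$, such that under Assumption A the gradient $\Gamma=\nabla\mathcal L(\Theta_E)$ exists and*
$$|\Gamma|^2/C_1\le G\le C_1|\Gamma|^2 .$$
*Moreover, every $\Theta$ with $\mathcal L(\Theta)<\mathcal L(\Theta_E)$ makes the same decisions as $\Theta_E+B$, for a matrix $B$ determined by $(\Theta,\Theta_E)$, and*
$$\mathcal L(\Theta_E)-\mathcal L(\Theta)\le-\langle\Gamma,B\rangle-|B|^2/C_1.\tag{1}$$

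In words: under mild misspecification, least squares can be improved exactly when it can be improved locally.

### 3.2 ESTIMATING THE GRADIENT WITHOUT A FIT

Formally, $\langle\Gamma,B\rangle=\mathbb E[c^\top\nabla x^*(u)B\phi]$. We replace the singular factor $\nabla x^*$ by a polynomial, and estimate the value of that polynomial at the unknown $u$ without bias.

**The polynomial.** Fix a real, even Schwartz function $K$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball and equals one near zero. For $h\in(0,1]$ put $K_h=h^{-d}K(\cdot/h)$ and $J=\nabla(x^**K_h)$. Let $Q$ be the Taylor polynomial of $J$ at zero of degree $k=\lceil C_0h^{-2}\rceil$, where $C_0$ is a large constant.

**The estimator.** Take two disjoint blocks of $N=\lfloor n/4\rfloor$ observations. For $j$ in the first block, the vector $y_j(z)=c_j\phi_j^\top\phi(z)$ has mean $\Theta_E\phi(z)$, because $\mathbb E\phi\phi^\top=I$. With $(N)_l=N(N-1)\cdots(N-l+1)$, define
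$$\hat Q(z)=\sum_{|S|\le k}\frac{D^{|S|}Q(0)[y_j(z):j\in S]}{(N)_{|S|}},\qquad
\hat\Gamma=\frac1N\sum_i\hat Q(z_i)^\top c_i\phi_i^\top.\tag{2}$$
Here $S$ runs over subsets of the first block and $i$ over the second block.

**Lemma 2** (proved in Appendix A.3). *Under Assumption A, if $nh^2\ge C$, then*
$$|\mathbb E\hat\Gamma-\Gamma|\le Ch^s,\qquad
\sup_{|B|=1}\operatorname{Var}\langle\hat\Gamma,B\rangle\le\frac C{nh}\Big(1+\frac pn\Big)^{C/h^2}.$$

In words: $1/(nh)$ is the usual variance of a one-dimensional kernel estimate. The other factor is the price of not knowing where the ties are.

### 3.3 THE TEST

Compute an independent copy $\hat\Gamma'$ from two further blocks. Use $h=\kappa\rho^{1/(2s)}$ and reject when
$$T=\langle\hat\Gamma,\hat\Gamma'\rangle>\frac{2\rho}{5C_1}.$$

**Theorem 1** (upper bound; proved in Appendix A.3). *Suppose that*
$$n\,\rho^{1+1/(2s)}\ge C\sqrt p\,(1+p/n)^{C\rho^{-1/s}}.\tag{3}$$
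*Under Assumption A the test rejects with probability at most $\alpha$ when $G\le\kappa\rho$, and with probability at least $1-\alpha$ when $G\ge\rho$.*

In words: the guarantee holds at finite $n$, tolerates a small gap under the null, and assumes no symmetry of the noise.

## 4 LOWER BOUNDS

### 4.1 Can any test do better?

Only in the constants.

**Theorem 2** (lower bound; proved in Appendix A.5). *Suppose that*
$$n\,\rho^{1+1/(2s)}\le\kappa\sqrt p\,(1+p/n)^{\kappa\rho^{-1/s}}.\tag{4}$$
*For every test of $G=0$ against $G\ge\rho$, the two worst-case error probabilities under Assumption A sum to at least $1-\alpha$. This remains true if the null is restricted to correctly specified models with standard Gaussian noise.*

**Corollary 1** (proved in Appendix A.6). *Up to constant factors, $n^*(p,\rho)$ is given by Table 1.*

Table 1: The sample complexity of testing regret adequacy. The last row means $\kappa p^{1-C\rho^{1/s}}\le n^*\le Cp^{1-\kappa\rho^{1/s}}$.

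| Size of the gap | $n^*(p,\rho)$ | Case $s=1$ |
|---|---|---|
| $\rho\le p^{-s/(2s-1)}$ | $\sqrt p\,\rho^{-1-1/(2s)}$ | $\sqrt p\,\rho^{-3/2}$ |
| $p^{-s/(2s-1)}\le\rho\le(\log p)^{-s}$ | $\dfrac{p\,\rho^{-1/s}}{\log(1+p\rho^{2-1/s})}$ | $\dfrac{p}{\rho\log(1+p\rho)}$ |
| $(\log p)^{-s}\le\rho\le\rho_0$ | $p^{1-\Theta(\rho^{1/s})}$ | $p^{1-\Theta(\rho)}$ |

In words: for very small gaps, not knowing the least-squares target costs nothing. For larger gaps it is the main cost. For a fixed gap the exponent of $p$ is below one, and it tends to one as the gap shrinks.

### 4.2 Is asking cheaper than training?

Yes. An obvious way to answer the question is to find a better predictor and validate it. The first of those steps is already more expensive.

**Proposition 1** (proved in Appendix A.6). *If $n\le\kappa p\,\rho^{-1-1/(2s)}$, then for every estimator $\hat\Theta$ there is a law satisfying Assumption A with $G\ge\rho$ and*
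$$\Pr\{\mathcal L(\hat\Theta)\le\mathcal L(\Theta_E)-\alpha\rho\}\le\alpha.$$
*This holds even if $\Theta_E$ is known.*

For $s=1$, testing therefore saves at least a factor of order $\sqrt p$ in the first regime and $\rho^{-1/2}\log(1+p\rho)$ in the second. For a fixed gap it saves a power of $p$.

### 4.3 Is mildness needed?

Yes. Without it, many well-separated predictors can be nearly tied, and any one of them may be the winner.

**Proposition 2** (proved in Appendix A.6). *Let $X=[0,1]$, let $M$ be a sufficiently large constant, and allow $L=M$ in (A3). Then $n^*(p,\rho)\ge\kappa p\,\rho^{-2}\log^{-3}(1/\rho)$.*

Up to logarithms this is the familiar cost $p/\rho^2$ of learning a linear policy by empirical risk minimisation (Kitagawa & Tetenov, 2018).

## 5 RELATED WORK

**The question this answers.** The comparison of least squares with decision-focused training is studied by Hu et al. (2022) under correct specification and by Lan et al. (2025) under local misspecification. Huang & Gupta (2024) give losses that reach the best predictor in a class. The idea of testing whether to train for decisions is due to Anonymous (2027), whose theory concerns a surrogate target in fixed dimension. Zheng et al. (2026) test the optimality gap of a deployed decision after a distributional shift. Ziliaskopoulos et al. (2026) study the curvature of the regret, and we claim no novelty for differentiating it. We know of no earlier sample complexity for testing regret optimality of the least-squares target.

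**The nearest rates.** The exponent $1+1/(2s)$ is that of smoothed maximum score estimation (Horowitz, 1992; Feng et al., 2022), and Proposition 1 is an analogue of the lower bounds in that literature. The factor $\sqrt p$ is classical in detection (Ingster et al., 2010). Kong & Valiant (2018) and Kong et al. (2020) estimate the value of the best linear predictor, and of the best policy under linear rewards, with fewer observations than features. Under linear rewards our gap is zero. The last two rows of Table 1 arise because misspecification must be measured on a boundary that is itself unknown.

**Techniques.** Approximating a functional by one that has an unbiased estimator follows Lepski et al. (1999) and Cai & Low (2011). Higher-order U-statistics remove nuisance bias in Robins et al. (2008). For general $s$-smooth functionals of a $p$-dimensional mean, Koltchinskii & Zhilova (2021) obtain the squared-error term $(p/n)^s$; our middle regime has that form with a logarithmic gain. Hiding a direction behind vanishing Hermite coefficients follows Diakonikolas et al. (2017). Here the null must also be a mixture over the hidden direction, and Appendix A.5 handles this by averaging under its posterior.

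## 6 LIMITATIONS AND WHAT CHANGES IN PRACTICE

**What the guarantees cover.** The upper bound uses Gaussian features with known mean and covariance. The lower bounds extend to any larger model. Constants depend on the polytope, so the results say nothing about growing $d$. In the third regime the coefficient of $\rho^{1/s}$ in the exponent is determined only up to constants. Proposition 1 concerns estimators that return a linear predictor.

**What the test needs.** It requires $s$, $M$ and $\rho$ as inputs. Its constants are not optimised, and we report no experiments.

**What changes in practice.** Agreement between least squares and a surrogate fit does not show that there is nothing to gain. Neither does a failed attempt to train a better model. Between the sample sizes of Theorem 1 and Proposition 1, there are laws under which a gap can be detected reliably although no training method can reliably recover a fixed share of it.

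## REFERENCES

Anonymous. Should you train for decisions? A decision-adequacy test and Stein shrinkage for predict-then-optimize. Submission to ICLR, 2027.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

A. N. Elmachtoub and P. Grigas. Smart "Predict, then Optimize". *Management Science*, 68(1), 2022.

H. Feng, Y. Ning, and J. Zhao. Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. *Annals of Statistics*, 50(4), 2022.

J. L. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60(3), 1992.

Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 68(6), 2022.

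M. Huang and V. Gupta. Decision-focused learning with directional gradients. In *NeurIPS*, 2024.

Y. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4, 2010.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2), 2018.

V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57(1), 2021.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

W. Kong, G. Valiant, and E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. In *AISTATS*, 2020.

H. Lan, L. Liao, A. N. Elmachtoub, C. Kroer, H. Lam, and H. Zhang. The bias-variance tradeoff in data-driven optimization: A local misspecification perspective. In *NeurIPS*, 2025.

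O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

M. Zheng, H. Wiberg, and S. Zhu. Deciding when to decide: Testing operational suboptimality under distributional shift. arXiv:2608.29465, 2026.

K. Ziliaskopoulos, A. Vinel, and A. E. Smith. The curvature of regret in contextual linear optimization. arXiv:2610.01980, 2026.

## A STATEMENTS AND PROOFS

### A.1 Notation and standing facts

The norm $|\cdot|$ is Euclidean for vectors, matrices and tensors. The standard normal density is $\varphi$.

**Coordinates.** Put $A^+=A^\top(AA^\top)^{-1}$. Then $z=A^+(u-a)+z_\perp$ with $z_\perp$ independent of $u$, and we regard functions of $z$ as functions of $(u,z_\perp)$. For some $\beta=\beta(M)>0$, the density $\mu$ of $u$ and its derivatives up to order $s$ are bounded by $Ce^{-2\beta|u|^2}$. Write $\|F\|_\beta^2=\int|F|^2e^{-\beta|u|^2}du$.

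Since $g$ is centred and Lipschitz, Gaussian concentration gives, for each $B$,
$$|g|\le L(1+|u|)\Xi,\qquad|m|\le(1+|u|)\Xi,\qquad|B\phi|\le|B|(1+|u|)\Xi.\tag{5}$$
Here $\Xi\ge1$ is a function of $z_\perp$, and each of its moments is bounded independently of $p$.

**Walls.** For an edge of $X$ with endpoints $x,x'$, put $e=x'-x$. Its *wall* is the cone of costs for which both endpoints are optimal. The wall has nonempty relative interior in $e^\perp$. If $\sigma_e$ is its surface measure, then as a distribution
$$\nabla x^*=-\sum_e\frac{ee^\top}{|e|}\,\sigma_e.\tag{6}$$
In particular, for every affine map $H$ whose linear part is within $1/2$ of the identity,
$$\int e^{-\beta|Hy|^2}\,|\nabla x^*|(dy)\le C.\tag{7}$$

**Classical facts.**

- (F1) *Bernstein's inequality.* Every partial derivative of $K_h$ of order $l$ has $L^1$ norm at most $h^{-l}\|K\|_1$.
- (F2) *Hermite expansions.* Let $Z,Z'$ be jointly standard normal with correlation $r$. If $\psi(Z)$ is orthogonal to all polynomials of degree below $j$, then $|\mathbb E\psi(Z)\psi(Z')|\le|r|^j\,\mathbb E\psi(Z)^2$. A polynomial $\pi(z)$ of degree at most $l$ satisfies $\mathbb E(\partial_b\pi)^2\le l|b|^2\,\mathbb E\pi^2$.
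- (F3) *Cramér's inequality.* $|\varphi^{(j)}(x)|\le\sqrt{j!}\,e^{-x^2/4}$.
- (F4) *The sphere.* If $v$ is a uniform unit vector in $\mathbb R^q$, then $\Pr(|v_1|>t)\le2e^{-qt^2/2}$, and the even moments of $v_1$ are at most those of $\mathcal N(0,1/q)$.

### A.2 Proof of Lemma 1

Constants in this proof depend only on $(X,M)$, and $L\le1$. Split $\mathcal L=\mathcal L_u+\mathcal L_g$, where $\mathcal L_f(\Theta)=\mathbb E[f^\top x^*(\Theta\phi)]$.

*Step 1, expansion.* Let $|B|$ be below a small constant. At fixed $z_\perp$ and for $t\in[0,1]$, the map $H_t(u)=u+tB\phi$ is affine with linear part close to the identity. Put $F=\mu\,g\,(B\phi)^\top$. Mollifying $x^*$, changing variables and passing to the limit gives
$$\frac d{dt}\mathcal L_g(\Theta_E+tB)=\mathbb E_{z_\perp}\int\Big\langle\frac{F(H_t^{-1}y)}{\det H_t},\ \nabla x^*(dy)\Big\rangle.$$
The velocity of $H_t^{-1}y$ is at most $2|B\phi|$, evaluated at that point. By (5), the $t$-derivative of the integrand is therefore at most $CL|B|^2\Xi^3e^{-\beta|H_t^{-1}y|^2}$. By (7), the second derivative of $\mathcal L_g(\Theta_E+tB)$ is at most $CL|B|^2$ in absolute value.

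The same argument applies to $\mathcal L_u$, with $1$ in place of $L$. Since $\Theta_E$ minimises $\mathcal L_u$, the gradient of $\mathcal L_u$ vanishes there. Hence
$$\langle\Gamma,B\rangle=\int\big\langle\mu(u)\,\mathbb E[m(B\phi)^\top\mid u],\ \nabla x^*(du)\big\rangle,\tag{8}$$
where $m$ may be replaced by $g$, and
$$|\mathcal L_g(\Theta_E+B)-\mathcal L_g(\Theta_E)-\langle\Gamma,B\rangle|\le CL|B|^2.\tag{9}$$
We also have $|\Gamma|\le C$ and $\mathcal L(\Theta_E+B)\le\mathcal L(\Theta_E)+\langle\Gamma,B\rangle+C|B|^2$. Taking $B=-\kappa\Gamma$ proves $G\ge|\Gamma|^2/C$.

*Step 2, one edge.* Let $R=\mathcal L_u(\Theta)-\mathcal L_u(\Theta_E)$ be below a small constant. We claim that for each edge there is $\lambda_e>0$ with
$$|\Theta^\top e/\lambda_e-\Theta_E^\top e|\le C\sqrt R.\tag{10}$$
Fix a small ball around a relative interior point of the wall. For $u$ in this ball, the sign of $e^\top u$ determines which endpoint is optimal, and every other decision loses at least $|e^\top u|$. If $\Theta^\top e=0$, the tie rule never selects one of the endpoints, so $R\ge1/C$. This is excluded.

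Let $\ell$ and $\ell_0$ be $e^\top\Theta\phi$ and $e^\top u$, each scaled to unit $L^2$ norm. Then
$$R\ge C^{-1}\,\mathbb E\big[|\ell_0|;\ u\text{ in the ball},\ \ell\ell_0<0\big].\tag{11}$$
Gaussian regression gives $\ell=\gamma\ell_0+r$ and $u=w\ell_0+u'$, where $(r,u')$ is independent of $\ell_0$, $u'\in e^\perp$, and $|\gamma|,|w|,\|r\|_2\le C$.

The vector $u'$ lies in the concentric ball of half the radius with probability at least $1/C$. A nonzero Gaussian variable satisfies $\Pr(|r|<t\|r\|_2)\le Ct$. So with probability at least $1/C$, both $u'$ lies in that smaller ball and $|r|\ge\|r\|_2/C$. On this event, all values of $\ell_0$ with sign opposite to $r$ and $|\ell_0|\le\|r\|_2/C'$ contribute to (11). The density of $\ell_0$ is bounded below near zero, so $R\ge\|r\|_2^2/C$.

It follows that $|\gamma|=1+O(\sqrt R)$. A value of $\gamma$ near $-1$ would make (11) at least $1/C$. Thus $\|\ell-\ell_0\|_2\le C\sqrt R$, which is (10).

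*Step 3, all edges.* Call a minimal linearly dependent family of edges a circuit, and write its dependence as $\sum\omega_ee=0$. Applying $\Theta^\top$ and using (10) and (A2) gives
$$\Big|\sum\omega_e\lambda_ee\Big|\le C\sqrt R\,\max\lambda_e,$$
with the maximum taken over the circuit. By minimality, the kernel of $(\lambda_e)\mapsto\sum\omega_e\lambda_ee$ consists of the constant vectors. Hence the $\lambda_e$ of a circuit agree up to a factor $1+O(\sqrt R)$.

Group the edges into classes connected by chains of circuits. Every linear dependence is a sum of circuit dependences, so the spans $V_i$ of the classes form a direct sum. This sum is $\mathbb R^d$. Choose one value $\lambda_i$ from each class, and define $D$ by $D^\top=\lambda_i^{-1}I$ on $V_i$. By (10), $B=D\Theta-\Theta_E$ satisfies $|B|\le C\sqrt R$.

A vertex is optimal exactly when no incident edge improves on it. The numbers $e^\top D\Theta\phi$ and $e^\top\Theta\phi$ have the same sign for every edge. So $D\Theta$ and $\Theta$ have the same optimal vertices and make the same decisions.

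*Step 4, conclusion.* If $\mathcal L(\Theta)<\mathcal L(\Theta_E)$, then $R\le C\,\mathbb E|g|\le CL$. For small $L_0$, Steps 2 and 3 apply, and (9) gives
$$\mathcal L(\Theta)-\mathcal L(\Theta_E)\ge|B|^2/C+\langle\Gamma,B\rangle-CL|B|^2.$$
Decreasing $L_0$ yields (1). Maximising its right side over $B$ gives $G\le C_1|\Gamma|^2$. □

### A.3 Proofs of Lemma 2 and Theorem 1

*Step 1, the polynomial.* By (F1), $\sup|D^lJ|\le C^{l+1}h^{-l-1}$. By (F1) and (7), $\int|D^lJ|e^{-\beta|u|^2}du\le C^{l+1}h^{-l}$. Hence $\|D^lJ\|_\beta^2\le C^{l+1}h^{-2l-1}$.

For $l\le k$ put $j=k+1-l$. Taylor's theorem and the bound $\||u|^j\|_\beta\le C^j\sqrt{j!}$ give
$$\|D^l(J-Q)\|_\beta\le C^{l+1}h^{-l-1}\frac{(C_2/h)^j}{\sqrt{j!}}\le C^{l+1}h^{-l-1}e^{-j}\exp\Big(\frac{e^2C_2^2}{2h^2}\Big),$$
where $C_2$ does not depend on $C_0$. With $C_0\ge e^2C_2^2$, this is at most $C^{l+1}h^{-l-1}e^{-k/2}$. Therefore
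$$\|J-Q\|_\beta\le Ch^s,\qquad\|D^lQ\|_\beta^2\le C^{l+1}h^{-2l-1}\quad(0\le l\le k).\tag{12}$$

*Step 2, bias.* The condition $nh^2\ge C$ ensures $N\ge k$. The first expression in (2) is symmetric in the $y_j$, affine in each, and equal to $Q(y)$ when all $y_j=y$. By polarisation these properties determine it, so we may expand at $u=\Theta_E\phi(z)$ instead of zero. With $E_j=c_j\phi_j^\top-\Theta_E$,
$$\hat Q(z)=\sum_{|S|\le k}\frac{D^{|S|}Q(u)[E_j\phi(z):j\in S]}{(N)_{|S|}}.\tag{13}$$
The $E_j$ are independent and centred, so $\mathbb E\hat Q(z)=Q(u)$.

Fix $|B|=1$ and let $F=\mu\,\mathbb E[m(B\phi)^\top\mid u]$. Then $\mathbb E\langle\hat\Gamma,B\rangle=\int\langle F,Q\rangle du$. By (A3) and (5), $F$ and its derivatives up to order $s$ are bounded by $Ce^{-\beta|u|^2}$. By (12), replacing $Q$ by $J$ changes the integral by at most $Ch^s$, and it becomes $\int\langle F*K_h,\nabla x^*(du)\rangle$.

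The kernel $K$ has integral one and all its other moments vanish. Thus
$$|F*K_h-F|(u)\le Ch^s\int\!\!\int_0^1|K(y)||y|^se^{-\beta|u-thy|^2}\,dt\,dy.$$
Now (7) and (8) prove the bias bound.

*Step 3, variance from the second block.* The variance of $\langle\hat\Gamma,B\rangle$ is at most $\mathrm I+\mathrm{II}$, where
$$\mathrm I=N^{-1}\mathbb E(c^\top\hat Q(z)B\phi)^2,\qquad\mathrm{II}=\operatorname{Var}\big(\mathbb E_z[m^\top\hat Q(z)B\phi]\big).$$
By (A1) and (5), the covariance operator of $E_j$ has norm at most $C$. So every tensor $\mathcal T$ satisfies $\mathbb E\langle\mathcal T,E_1\otimes\cdots\otimes E_l\rangle^2\le C^l|\mathcal T|^2$. Terms of (13) with different $S$ are orthogonal, and $\binom Nl/(N)_l^2\le e^l/(l!N^l)$. Consequently
$$\mathrm I\le\frac CN\sum_{l=0}^k\frac{C^l}{l!N^l}\,\mathbb E\big[(1+|m|^2)|B\phi|^2|\phi|^{2l}|D^lQ(u)|^2\big].$$
We have $|\phi|^2\le C(1+|u|^2)+|z_\perp|^2$ and $\mathbb E|z_\perp|^{4l}\le(p+4l)^{2l}$. With (5) and Cauchy–Schwarz these give
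$$\mu(u)\,\mathbb E\big[(1+|m|^2)|B\phi|^2|\phi|^{2l}\mid u\big]\le C^{l+1}(p+l)^le^{-\beta|u|^2}.$$
By (12), with $t=C/(Nh^2)$,
$$\mathrm I\le\frac C{Nh}\sum_{l=0}^k\frac{(t(p+l))^l}{l!}.\tag{14}$$

*Step 4, variance from the first block.* In the same way,
$$\mathrm{II}\le\sum_{l=1}^k\frac{C^l}{l!N^l}|\mathcal T_l|^2,\qquad\mathcal T_l=\mathbb E\big[(m^\top D^lQ(u)B\phi)\otimes\phi^{\otimes l}\big].$$
Let $\nu_l$ be the largest eigenvalue of the second-moment matrix of $\phi^{\otimes l}$. Then $\nu_1=1$. For $l\ge2$, bound it by the Frobenius norm, using an independent copy $\phi'$:
$$\nu_l\le\big(\mathbb E(\phi^\top\phi')^{2l}\big)^{1/2}\le(Cl(p+l))^{l/2}.$$
In both cases $\nu_l\le C^l\,l\,(p+l)^{l-1}$.

Let $\pi=\langle\mathcal A,\phi^{\otimes l}\rangle$ with $|\mathcal A|=1$, so that $\mathbb E\pi^2\le\nu_l$. Let $f$ be an entry of $m(B\phi)^\top$, let $P$ be an entry of $D^{l-1}Q$, and let $b$ be the $i$th column of $A^+$. Gaussian integration by parts gives
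$$\mathbb E[f\pi\,\partial_iP(u)]=\mathbb E\big[P(u)\{(b^\top z)f\pi-\pi\,\partial_bf-f\,\partial_b\pi\}\big].$$
By (F2), (5) and Cauchy–Schwarz, its square is at most $Cl\nu_l\|P\|_\beta^2$. Take the supremum over $\mathcal A$, sum over entries and use (12). This gives
$$|\mathcal T_l|^2\le C^l\,l\,(p+l)^{l-1}h^{1-2l}.$$
After shifting the index $l$ by one, $\mathrm{II}$ obeys (14) as well, with larger constants.

*Step 5, the sum.* We may assume $t\le1/(4e)$. Since $(p+l)^l\le2^l(p^l+l^l)$ and $\binom kl\ge(k/e)^l/l!$, the sum in (14) is at most
$$\sum_{l\ge0}(2et)^l+\sum_{l\le k}\frac{(2tp)^l}{l!}\le2+\Big(1+\frac{2etp}k\Big)^k\le3\Big(1+\frac pn\Big)^{C/h^2}.$$
This proves Lemma 2. □

*Proof of Theorem 1.* Put $r=\rho/C_1$, and choose the constant in $h$ so that the bias is at most $\sqrt r/4$. By Lemma 1, $\mathbb ET=|\mathbb E\hat\Gamma|^2$ is at most $r/4$ when $G\le\kappa\rho$, and at least $9r/16$ when $G\ge\rho$.

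Let $\sigma^2$ be the variance bound of Lemma 2. Independence of the two copies gives
$$\operatorname{Var}T\le2\sigma^2\,\mathbb ET+d(p+1)\sigma^4.$$
With a large constant, (3) ensures $nh^2\ge C$ and makes $\sqrt p\,\sigma^2/r$ as small as desired. Chebyshev's inequality at the threshold $2r/5$ bounds both errors by $\alpha$. □

### A.4 The hard instances

**Lemma 3** (a narrow peak with no low-degree component). *For each integer $k\ge4$, with $h=k^{-1/2}$, there is a smooth $\psi$ on $\mathbb R$ with $\psi(0)=1$ that is orthogonal in $L^2(\varphi)$ to all polynomials of degree below $2k$ and satisfies*
$$|\psi^{(j)}(x)|\le Ch^{-j}(1+|x|/h)^{-3}e^{-x^2}\qquad(0\le j\le s).$$

*Proof.* Let $b$ be a smooth probability density supported in $[1,2]$, and set
$$\Psi(x)=\int\frac{\varphi^{(2k)}(4tx)}{\varphi^{(2k)}(0)}\,b(t)\,dt.$$
Then $\Psi(0)=1$ and $\int x^j\Psi(x)dx=0$ for $j<2k$.

By Fourier inversion, $\Psi(x)=\mathbb E\,\tilde b(4\Omega x)$, where $\Omega^2\sim\chi^2_{2k+1}$ and $\tilde b(y)=\int\cos(ty)b(t)dt$ is a Schwartz function. The moments of $h\Omega$ of orders $-7$ to $s$ are bounded. Hence
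$$|\Psi^{(j)}(x)|\le Ch^{-j}(1+|x|/h)^{-7}.$$
Also $|\varphi^{(2k)}(0)|\ge C^{-1}k^{-1/4}\sqrt{(2k)!}$, so (F3) gives
$$|\Psi^{(j)}(x)|\le Ch^{-j-1/2}e^{-4x^2}.$$
Use the first bound for $|x|\le1$ and the geometric mean of the two elsewhere. This gives $|\Psi^{(j)}(x)|\le Ch^{-j}(1+|x|/h)^{-3}e^{-2x^2}$. Take $\psi(x)=\Psi(x)e^{x^2/2}$. □

**Null laws.** Rotate the cost space so that the first axis is parallel to an edge of $X$. Put $q=\lfloor(p-d)/2\rfloor$. Take disjoint blocks of context coordinates $z^0\in\mathbb R$, $z^1,z^2\in\mathbb R^q$ and $z^3\in\mathbb R^{d-1}$. For $\tau\in(0,1]$ and a unit vector $\xi\in\mathbb R^q$, define
$$u_1=\sqrt{1-\tau^2}\,z^0+\tau\,\xi^\top z^1,\qquad(u_2,\dots,u_d)=z^3.$$
Under $P_\xi$, let $c\mid z\sim\mathcal N(u,I)$. This law satisfies Assumption A and has $G=0$.

**Alternatives.** Let $\eta(t)=\operatorname{sign}(t)\mathbf 1\{|t|\le1\}$, so that $\int\eta=0$ and $\int t\eta(t)dt=1$. For a unit vector $v\in\mathbb R^q$ and a small constant $\epsilon$, define
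$$\frac{dP_{\xi,v}}{dP_\xi}=1+f_\xi\sin(v^\top z^2),\qquad f_\xi=\frac{\epsilon h^s\psi(u_1)\eta(c_1)}{\varphi(c_1-u_1)}.$$
Lemma 3 gives
$$|f_\xi|\le C\epsilon h^s\le\tfrac12,\qquad\mathbb E_{P_\xi}f_\xi^2\le Ch^{2s+1}.\tag{15}$$
The law of $z$ is unchanged, and the mean of $c_1$ is shifted by $g_1=\epsilon h^s\psi(u_1)\sin(v^\top z^2)$. This shift is a product of centred functions of independent blocks, so it is orthogonal to $\phi$. The least-squares prediction is therefore still $u$. For small $\epsilon$, Assumption A holds.

**Their gap.** Let $B_2$ be the block of $B$ that multiplies $z^2$. The only nonzero row of $\mathbb E[g(B\phi)^\top\mid u]$ is the first, and it equals $\epsilon e^{-1/2}h^s\psi(u_1)(B_2v)^\top$. By (8),
$$|\langle\Gamma,B\rangle|\le Ch^s|B_2v|.\tag{16}$$
Now choose the unit matrix $B$ with $B\phi=(v^\top z^2,0,\dots,0)$, and use (6). Walls of edges parallel to the first axis lie in $\{u_1=0\}$, where $\psi=1$. Their contributions have the same sign and total at least $\kappa h^s$ in size. Every other wall is transverse to $\{u_1=0\}$ and contributes $O(h^{s+1})$, because $\int|\psi|\le Ch$.

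For small $h$, Lemma 1 therefore gives $G\ge\kappa_1h^{2s}$ with $\kappa_1>0$ constant. From now on $k$ is the largest integer with $\kappa_1k^{-s}\ge\rho$. Then $h\asymp\rho^{1/(2s)}$, and every $P_{\xi,v}$ has $G\ge\rho$.

### A.5 Proof of Theorem 2

Take $\tau^2=\min\{1,q/(16n)\}$, and draw $\xi$ and $v$ independently and uniformly. Let $\mathbb P_0$ and $\mathbb P_1$ be the mixtures of $P_\xi^{\otimes n}$ and $P_{\xi,v}^{\otimes n}$. It suffices to prove $\chi^2(\mathbb P_1,\mathbb P_0)\le\alpha^2$. Expectations below are under the null mixture.

*Step 1, an orthogonal expansion.* The likelihood ratio is $\sum_{S\subseteq[n]}U_SV_S$, where
$$U_S=\mathbb E\Big[\prod_{i\in S}f_\xi(z_i,c_i)\,\Big|\,\text{data}\Big],\qquad V_S=\mathbb E_v\prod_{i\in S}\sin(v^\top z_i^2).$$
The blocks $z_i^2$ are independent of everything that determines the $U_S$. The $V_S$ are orthogonal to one another. Since $\mathbb E_z[\sin(v^\top z^2)\sin(v'^\top z^2)]=e^{-1}\sinh(v^\top v')$, (F4) gives $\mathbb EV_S^2\le(l/q)^{l/2}$ for $|S|=l$. Writing $w_l=\mathbb EU_S^2$, we obtain
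$$\chi^2(\mathbb P_1,\mathbb P_0)\le\sum_{l=1}^n\Big(\frac{en}{\sqrt{lq}}\Big)^lw_l.\tag{17}$$
Jensen's inequality and (15) give
$$w_l\le(Ch^{2s+1})^l.\tag{18}$$
The next two steps improve (18) for small $l$.

*Step 2, the posterior is spread out.* Fix $S$. Let $\xi,\xi'$ be conditionally independent posterior draws given the observations outside $S$. This pair has the same law as the true direction together with one posterior draw.

Compare $P_\xi$ with the law that replaces the conditional distribution of $c_1$ by $\mathcal N(\sqrt{1-\tau^2}z^0,1+\tau^2)$. This reference law does not depend on $\xi$, and a Gaussian integral shows that the likelihood ratio has second moment $1+\tau^2$. Under the reference law, $\xi$ is independent of anything computed from the data.

Put $t^2=4n\tau^2/q\le1/4$. Cauchy–Schwarz and (F4) give
$$\Pr(|\xi^\top\xi'|>t)\le(1+\tau^2)^{n/2}\big(2e^{-qt^2/2}\big)^{1/2}\le2e^{-n\tau^2/2}.$$
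At a fresh context, the two values of $u_1$ have correlation $r=1-\tau^2+\tau^2\xi^\top\xi'$. Define $\lambda$ by $e^{-\lambda}=1-\tau^2+\tau^2t$. If $n\ge q/16$, then $e^{-\lambda}=1-\tau^2/2$. Otherwise $e^{-\lambda}=2\sqrt{n/q}$. In both cases
$$\lambda\asymp\log(1+p/n),\qquad\tau^2/2\le\lambda\le Cq/n.$$
For $l\le l_0:=n\tau^2/(4k\lambda)$ we conclude that
$$\mathbb E|r|^{2kl}\le e^{-2kl\lambda}+2e^{-n\tau^2/2}\le3e^{-2kl\lambda}.\tag{19}$$

*Step 3, averaging cancels the peak.* Assume $\tau\ge h$ and $1\le l\le l_0$. Let $Y$ be the average of $\prod_{i\in S}\psi(u_{1,i})$ under the posterior of $\xi$ given the observations outside $S$.

By Bayes' formula, $U_S$ is a ratio whose denominator is the predictive density of the observations in $S$. This denominator cancels when we integrate $|U_S|$. Since $\int|\eta|=2$,
$$\mathbb E|U_S|=(2\epsilon h^s)^l\,\mathbb E|Y|.$$
The contexts in $S$ are independent of the posterior defining $Y$. So (F2), Lemma 3 and (19) give
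$$\mathbb EY^2\le(Ch)^l\,\mathbb E|r|^{2kl}\le(Che^{-2k\lambda})^l.$$

We also use the fact that $Y$ is concentrated where every $|z_i^0|$ is of order $\tau$. Put $W=\prod_{i\in S}(1+(z_i^0/\tau)^2)$. Then $\mathbb EW^{-1}\le(C\tau)^l$. For fixed $\xi$ we can write $z^0=\sqrt{1-\tau^2}\,u_1+\tau Z$, with $Z$ standard normal and independent of $u_1$. Jensen's inequality, Lemma 3 and $\tau\ge h$ then give $\mathbb E[Y^2W^2]\le(Ch)^l$. By Hölder's inequality,
$$\mathbb E|Y|\le(\mathbb EW^{-1})^{1/2}(\mathbb EY^2)^{1/4}(\mathbb E[Y^2W^2])^{1/4}\le\big(C\sqrt{\tau h}\,e^{-k\lambda/2}\big)^l.$$
Finally, $|U_S|\le(Ch^s)^l$ by (15), and $\sqrt{\tau/h}\le(2k\lambda)^{1/4}$. Therefore
$$w_l\le(Ch^s)^l\,\mathbb E|U_S|\le\big(Ch^{2s+1}e^{-k\lambda/4}\big)^l.\tag{20}$$

*Step 4, summation.* If $\tau<h$, then $k\lambda\le1$, and (18) implies the final bound in (20) for every $l$. If $\tau\ge h$ and $l>l_0$, then (18) bounds the $l$th term of (17) by $(Ch)^l$, because
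$$\frac{n^2h^{4s+2}}{l_0q}=\frac{4n\lambda}q\cdot\frac{h^{4s}}{\tau^2}\le Ch^2.$$
In all cases (17) is at most $\sum_{l\ge1}\delta^l$, where
$$\delta=C\max\Big\{h,\ \frac{nh^{2s+1}e^{-k\lambda/4}}{\sqrt q}\Big\}.$$
Since $k\lambda\asymp\rho^{-1/s}\log(1+p/n)$, condition (4) with small $\kappa$ and $\rho_0$ makes this sum at most $\alpha^2$. □

### A.6 Remaining proofs

*Proof of Corollary 1.* Put $h=\rho^{1/(2s)}$, $y=\sqrt p\,h^{2s-1}$ and $\Lambda=p/(nh^2)$. Conditions (3) and (4) become
$$y\ge C\Lambda(1+h^2\Lambda)^{C/h^2}\qquad\text{and}\qquad y\le\kappa\Lambda(1+h^2\Lambda)^{\kappa/h^2}.$$

Suppose $h^2\log p\le1$, and let $\Lambda_0=\log(1+y)$, so that $h^2\Lambda_0\le1$. The first condition holds for $\Lambda\le\Lambda_0/(2C)$, since $xe^x\le e^{2x}-1$. For $\Lambda\ge b\Lambda_0$, concavity of the logarithm gives $(1+h^2\Lambda)^{\kappa/h^2}\ge(1+b)^{\kappa\Lambda_0}$. So the second condition holds when $b$ is a large constant, since $\Lambda_0e^{\Lambda_0}\ge y$. Thus $n^*\asymp p/(h^2\Lambda_0)$, which gives the first two rows.

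Suppose $h^2\log p\ge1$. At $n=\epsilon^{-1}p^{1-\epsilon h^2}$ we have $(1+p/n)^{C/h^2}\le p^{2C\epsilon}$. Also $h^{2s+1}\ge(\log p)^{-s-1/2}$. Hence (3) holds for a small constant $\epsilon$ and large $p_0$. For $n\le\kappa p^{1-h^2/\kappa}$ we have $(1+p/n)^{\kappa/h^2}\ge p$, so (4) holds. This gives the last row. □

*Proof of Proposition 1.* Fix $\tau$ and $\xi$, which fixes $\Theta_E$, and draw $v$ uniformly. Suppose $\hat\Theta$ improves on $\Theta_E$ by $\alpha\rho$ under $P_{\xi,v}$. By (1) and (16),
$$\alpha\rho+|B|^2/C_1\le Ch^s|B_2v|,$$
where $B$ is a function of $\hat\Theta$ alone. Since $\rho\asymp h^{2s}$, this forces $B\ne0$ and $|B_2v|\ge|B|/C$.

If the data come from $P_\xi$, then $B$ is independent of $v$. Applying (F4) to each row of $B_2$ bounds the probability of that event by $2de^{-q/C}$. By (15) and Cauchy–Schwarz, its probability under $P_{\xi,v}$, averaged over $v$, is at most
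$$(1+Ch^{2s+1})^{n/2}\big(2de^{-q/C}\big)^{1/2}.$$
This is below $\alpha$ when $nh^{2s+1}\le\kappa p$ and $p\ge p_0$. □

*Proof of Proposition 2.* Choose a smooth odd function $m_0$ with bounded derivatives that vanishes on $[-1,1]$, is nonnegative on $[0,\infty)$, and has $\mathbb E[z_1m_0(z_1)]=1$. Under the null let $c\mid z\sim\mathcal N(m_0(z_1),1)$. Least squares predicts $z_1$, and its decisions are optimal among all policies.

Let $\omega(t)=\sin t-\tfrac12e^{3/2}\sin2t$. For standard normal $Z$, the variable $\omega(Z)$ is orthogonal to $1,Z,Z^2$, and $\mathbb E[Z^3\omega(Z)]=3e^{-1/2}$. For a unit vector $v$ orthogonal to the first axis, give $c-m_0(z_1)$ the conditional density $\varphi+\delta\,\omega(v^\top z)\,\eta$, with $\delta$ small. The mean gains $\delta\omega(v^\top z)$, and least squares is unchanged.

Compare it with the predictor $z_1-b\,v^\top z$, for small $b>0$. The two decisions can differ where $m_0\ne0$ only if $|v^\top z|\ge1/b$. This costs at most $Ce^{-1/(2b^2)}$. With $\Phi$ the normal distribution function, the perturbation changes the loss by
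$$\delta\,\mathbb E[\omega(Z)\Phi(bZ)]=-\delta\big(\tfrac12\varphi(0)e^{-1/2}b^3+O(b^5)\big).$$
So $b^{-2}=2\log(1/\rho)$ and $\delta=C\rho/b^3$ give $G\ge\rho$.

For uniform $v$, (F2) and (F4) bound the second moment of the likelihood ratio by
$$\mathbb E\exp\big(Cn\delta^2(v^\top v')^2\big)\le(1-C'n\delta^2/p)^{-1/2}.$$
This is at most $1+\alpha^2$ when $n\delta^2\le\kappa p$. □

**Remark 1** (equal targets with a positive gap). Let $X=[0,1]$ and fix the smoothing scale of SPO+. Give $c$ the conditional density $\varphi(c-z_1)+\gamma(z_1)\eta(c)\sin z_2$, where $\gamma$ is small, smooth and compactly supported, and $\int\gamma\varphi=0$. Least squares then predicts $z_1$.

At this predictor, the population gradient of the smoothed SPO+ loss vanishes for $\gamma=0$, by symmetry of the noise. For general $\gamma$ it is a fixed vector times $\int\gamma S$, for a continuous function $S$. By (8), $\Gamma$ is a nonzero vector times $\gamma(0)$.

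A point mass is not in the span of $\varphi$ and $S$, so we can choose $\gamma$ with $\int\gamma\varphi=\int\gamma S=0$ and $\gamma(0)\ne0$. The smoothed risk is strictly convex, so its target then equals the least-squares target. The model is decision-adequate in the sense of Anonymous (2027), and $G>0$ by Lemma 1.
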